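# The Privacy Power of a Network Is That of Its Largest Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Secrets shared between neighbors allow decentralized learning to approach the accuracy of a trusted curator. Allouah et al. (2024) proved this under secret-based local differential privacy (SecLDP) for networks that remain connected after any $q$ curious users are removed. For one curious user, they suggested that this condition is necessary. We determine what happens in high dimension on every graph, for all interactive protocols. The answer is governed by the size $\beta$ of the largest *block*, a set of users no two of which can be separated by $q$ others. For fixed $q$ and linear losses on the simplex in dimension $d\ge \mathrm{poly}(n)$, the optimal empirical excess loss of $n$ users is $1-\beta/n\pm O(\log d/(\varepsilon n))$. With $m$ i.i.d. points per user, the optimal population excess loss is $(1+o(1))\sqrt{\ln d/(2m\beta)}$ in a high-dimensional limit. It is therefore optimal to discard the data of every user outside one block. The main tool is a cut-and-paste inequality for protocols with pairwise secrets. It reduces a change in the data of all users to changes involving at most $\beta+4q^2$ of them.

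## 1 Introduction

In decentralized learning, users train a model by exchanging messages along the edges of a graph. Differential privacy (DP) limits what these messages reveal, and its cost depends on whom the users trust. Under *central* DP, a curator sees all the data and can select the best of $d$ hypotheses from $O(\log d)$ samples (McSherry & Talwar, 2007). Under *local* DP, nobody is trusted, and some tasks need exponentially more samples (Kasiviswanathan et al., 2011).

Allouah et al. (2024) introduced an intermediate model, SecLDP. All messages are public, adjacent users share secret randomness, and a coalition of $q$ curious users knows only its own secrets. Their algorithm DECOR attains the central rate for Euclidean optimization when the graph is $(q+1)$-connected. For $q=1$, they stated their belief that 2-connectivity is necessary, since the only neighbor of a leaf can remove that leaf's correlated noise.

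This argument concerns one algorithm, and it does not extend to all protocols for sums. On a path, the two end users can add noise while encrypted partial sums travel from one end to the other, as in the pan-private counter of Dwork et al. (2010). The resulting sum has only twice the curator's variance. This leaves a basic question open. *Which networks can replace a curator, and how much is lost on the others?*

**Contributions.** We answer this question for high-dimensional learning, with no restriction on rounds, communication, computation or the length of the secrets. Let $\beta$ be the largest number of users no two of which can be separated by deleting $q$ others.

- We prove a cut-and-paste inequality for every protocol on every graph (Theorem 2). It implies that whatever a private protocol can detect, $\beta+4q^2$ local datasets and one statistical query can detect with inverse-polynomial advantage (Theorem 3).
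- We show that the optimal empirical excess loss on the simplex is $1-\beta/n$, up to an additive term of the order of the central rate (Theorem 4). Hence a network attains the central rate if and only if all but $O(\log d/\varepsilon)$ of its users lie in one block. For $q=1$, this proves a quantitative form of the necessity of 2-connectivity.
- We show that the loss persists for i.i.d. data, where the effective number of users is $\beta$, including the leading constant (Theorem 5). The effect can be exponential. Against one curious user, a ring learns parities on $\Omega(\varepsilon n)$ bits, while the same ring with one edge removed learns them on only $O(\log n)$ bits (Corollary 6).

The matching algorithm combines classical cryptographic tools. Our contribution is the proof that no protocol improves on it.

### 1.1 Related Work

**Private decentralized learning.** Pairwise canceling noise was studied for averaging by Sabater et al. (2022) and for learning by Allouah et al. (2024). Later work treats untrusted servers (Allouah et al., 2025), tighter accounting (Li et al., 2025), and optimal correlated noise for sums (Pathegama et al., 2026). These results do not bound the power of arbitrary protocols on a given graph. Lower bounds for sums are known under limited communication (Beimel et al., 2008) and on trust graphs, where users trust their neighbors (Ghazi et al., 2025).

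**Lower bounds.** The closest result is due to Cheu & Ullman (2021). They use a hybrid argument to prove that selection and agnostic parity learning are hard under pan-privacy. Pan-private algorithms correspond to protocols that make one pass along a path. Their bounds have better exponents in that case, while ours cover unrestricted interaction, all graphs and collusion. McGregor et al. (2010) connect two-party DP to information complexity. For protocols *without* secrets, inequalities like Theorem 2 are known (Bar-Yossef et al., 2004; Jayram, 2009; Braverman et al., 2016). They rely on inputs being independent given the transcript, which fails with secrets.

**Secure computation and graph structure.** Bläser et al. (2006) and Beimel (2007) study exact, perfectly private computation against one curious user on graphs that are not 2-connected. We allow approximate outputs and constant privacy loss. We use the blocks and lean tree-decompositions of Carmesin et al. (2014), which build on Thomas (1990). Two further ingredients are borrowed: uncrossing and coloring of vertex cuts (e.g., Nutov, 2022), and the dependency chains of local algorithms (Nguyen & Onak, 2008).

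## 2 Problem Statement

The users are the vertices of an undirected graph $\mathcal G=(V,\mathcal E)$ with $|V|=n$. User $v$ holds a local dataset $x_v$ from a finite set $\mathcal X$. We fix a collusion level $1\le q<n$, and call any set of at most $q$ users a *coalition*.

**Protocols.** Each edge $e$ carries a secret $s_e$ known to its two endpoints. The secrets are independent of each other and of the data. A protocol runs for any finite number of rounds. In each round, every user sends a message computed from its dataset, its secrets, its private coins and all earlier messages. The output is a function of the transcript $\Pi$ of all messages.

Allowing users to read all messages only strengthens our lower bounds. We take secrets and messages to be discrete. The proofs are the same, with integrals in place of sums, when each message has a conditional density with respect to a fixed measure, as in DECOR.

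**Secret-based local DP.** For $I\subseteq V$, let $s_I$ denote the secrets on edges with an endpoint in $I$.

**Definition 1** (SecLDP; Allouah et al., 2024). A protocol is $(\varepsilon,\delta)$-SecLDP at collusion level $q$ if, for every coalition $I$, all inputs $x,x'$ differing only at one user $v\notin I$, every value of $s_I$ and every event $E$,
$$\mathbb P_x[\Pi\in E\mid s_I]\le e^\varepsilon\,\mathbb P_{x'}[\Pi\in E\mid s_I]+\delta .$$

Our lower bounds use only the consequence that the *view* $(\Pi,s_I)$ of $I$ is $(\varepsilon,\delta)$-DP in $x_v$ for each $v\notin I$.

**Definition 2** (Blocks). A set $K\subseteq V$ is *inseparable* if, for every coalition $I$, no two users of $K\setminus I$ lie in different components of $\mathcal G-I$. A *block* is a maximal inseparable set, and $\beta$ is the size of a largest block.

A $(q+1)$-connected graph has $\beta=n$. For $q=1$, the blocks are the usual biconnected components, so a ring has $\beta=n$ and a tree has $\beta=2$. For larger $q$, the paths that hold a block together may run outside it. Throughout, we write
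$$k:=\beta+4q^2,\qquad N:=2\,(2q+1)^{(2q-1)^2}n^2 .$$
In particular, $N=6n^2$ for non-colluding users.

## 3 BLOCK: A Curator on One Block

Algorithm 1 runs a central mechanism on the data of one block. It combines the protocol of Ben-Or, Goldwasser & Wigderson (1988), abbreviated BGW, with transmission over disjoint paths (Dolev et al., 1993). By Menger's theorem, two non-adjacent users of a block are joined by $q+1$ internally disjoint paths.

> **Algorithm 1: BLOCK**
>
> **Input:** a block $K$ with $|K|\ge 2q+1$, and a mechanism $\mathcal M(x_K;r)$ whose randomness $r$ is uniform in $\mathbb Z_R$.
>
> 1. Each $u\in K$ draws $r_u$ uniformly from $\mathbb Z_R$.
> 2. The users of $K$ run BGW to compute $\mathcal M(x_K;\sum_u r_u)$, delivering its messages as follows.
>    - A message between adjacent users is sent on their edge.
>    - Any other message is split into $q+1$ uniform additive shares, which travel on internally disjoint paths.
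>    - Every hop is encrypted with a fresh one-time pad taken from the secret of that edge.
> 3. The result is published.

Users outside $K$ only relay messages, and their data is never used.

## 4 Privacy Analysis

We first state the guarantee of Algorithm 1, and then turn to the constraints that privacy places on every protocol. All proofs are in the appendix.

**Theorem 1.** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then BLOCK is $(\varepsilon,\delta)$-SecLDP at collusion level $q$, and its output is distributed as $\mathcal M(x_K)$.*

**Cut-and-paste on networks.** Give each user $v$ two input distributions $D_v^0$ and $D_v^1$. In *hybrid* $S\subseteq V$, the inputs are independent, with $x_v\sim D^1_v$ for $v\in S$ and $x_v\sim D_v^0$ otherwise. We say that the users of $S$ are *switched*. Let $\Delta_I(S,S')$ be the total variation distance between the views of $I$ in hybrids $S$ and $S'$. We write $X+v$ for $X\cup\{v\}$.

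Call a set *almost inseparable* if it becomes inseparable after the removal of at most $4q^2$ users. Such a set has size at most $k$. Call a triple $(I,X,v)$ *elementary* if $I$ is a coalition, $v\notin I\cup X$, and $X+v$ is almost inseparable.

**Theorem 2.** *For every $\mathcal G$ and $q$, there are elementary triples $(I_i,X_i,v_i)$, $i=1,\dots,N$, such that for every protocol and all input distributions,*
$$\Delta_\varnothing(\varnothing,V)\le\sum_{i=1}^N\Delta_{I_i}(X_i,X_i+v_i).$$

The left side is the effect on the transcript of switching everybody. The ordinary hybrid argument also bounds it by single switches, but with up to $n-1$ users already switched. Those users may have discovered what to look for, and privacy does not stop a protocol from testing the next user for a known signal. In Theorem 2, fewer than $k$ users are already switched in each term. The price is that these terms involve the views of coalitions, and these views are exactly what SecLDP protects.

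Theorem 2 itself does not assume privacy. Adding privacy gives the following reduction. Write $D\varphi:=\mathbb E_{y\sim D}\,\varphi(y)$, and let $\Pi(D)$ be the law of the transcript when the local datasets are i.i.d. from $D$.

**Theorem 3.** *Fix an $(\varepsilon,\delta)$-SecLDP protocol and a distribution $D_0$ on $\mathcal X$. There is a randomized rule that maps $z\in\mathcal X^k$ to a function $\varphi:\mathcal X\to[0,1]$ such that, for every distribution $D$,*
$$\mathrm{TV}\big(\Pi(D),\Pi(D_0)\big)\le N\Big(e^\varepsilon\,\mathbb E_{z\sim D^k}\mathbb E_\varphi\,|D\varphi-D_0\varphi|+\delta\Big).$$

This has an interpretation in the multi-sample query model of Feldman & Ghazi (2017). The function $\psi(z,y,y'):=\mathbb E_\varphi[(\varphi(y)-D_0\varphi)(\varphi(y')-D_0\varphi)]$ has mean $\mathbb E(D\varphi-D_0\varphi)^2$ under $D^{k+2}$. This mean is zero for $D_0$. If $\delta\le 1/(6N)$, it is at least $(6e^\varepsilon N)^{-2}$ for every $D$ that the protocol distinguishes from $D_0$ with advantage $1/3$. Thus one query on $\beta+4q^2+2$ datasets replaces the network in any such testing problem. In the other direction, when $\beta\ge2q+1$, BLOCK can release a randomized response to any predicate of $\beta$ datasets.

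## 5 Utility Analysis

### 5.1 Setting

Each user holds $m$ points $\xi\in\{0,1\}^d$. The model $w$ lies in the probability simplex of $\mathbb R^d$, and the loss is $\ell(w,\xi)=-\langle w,\xi\rangle$. This convex problem includes agnostic learning with $d$ hypotheses, where $\xi_j$ records whether hypothesis $j$ is correct on an example.

Let $R_{\rm emp}$ be the infimum, over $(\varepsilon,\delta)$-SecLDP protocols on $\mathcal G$, of the expected excess of the average loss on the $nm$ points, for worst-case data. Let $R_{\rm pop}$ be the corresponding infimum for the population excess loss, when all points are i.i.d. from a worst-case distribution.

### 5.2 Privacy-utility Trade-off

**Theorem 4.** *Let $\gamma:=e^\varepsilon(N+1)^{3/2}d^{-1/2}+2N\delta$. For every graph,*
$$(1-\gamma)_+\Big(1-\frac{\beta+4q^2}{n}\Big)_+\le R_{\rm emp}\le 1-\frac\beta n+\frac{2q}{n}+\frac{4\ln d}{\varepsilon n}.$$
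*In particular, if $\varepsilon\le1$, $\delta\le 1/(2nN)$ and $d\ge 9n^2(N+1)^3$, then*
$$\Big|R_{\rm emp}-\Big(1-\frac\beta n\Big)\Big|\le\frac{5\ln d}{\varepsilon n}.$$

**Tightness.** A curator achieves $O(\ln d/(\varepsilon n))$. For $\delta=0$, this is optimal whenever it is nontrivial, by the usual packing argument (Hardt & Talwar, 2010). In the regime of Theorem 4, a network therefore attains the central rate exactly when $n-\beta=O(\ln d/\varepsilon)$. Beyond that point, each user outside the largest block adds $1/n$ to the error, which is the cost of ignoring its data. For example, two equal cliques sharing a vertex have error close to $1/2$ when $\ln d\ll\varepsilon n$.

### 5.3 Homogeneous Data

The hard instance for Theorem 4 is heterogeneous. The next result shows that $\beta$ also governs the i.i.d. case.

**Theorem 5.** *Let $\varepsilon\le 1$, $\delta\le1/(8N)$ and $(50N)^6\le d\le e^\beta$. Then*
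$$\frac1{10}\sqrt{\frac{\ln d}{m\beta}}\le R_{\rm pop}\le\sqrt{\frac{\ln d}{2m\beta}}+\frac{4\ln d}{\varepsilon\beta}.$$
*Along any sequence of such instances with $N\delta\to0$, $\ln N=o(\ln d)$ and $m\ln d=o(\varepsilon^2\beta)$,*
$$R_{\rm pop}=(1+o(1))\sqrt{\frac{\ln d}{2m\beta}}.$$

In this limit, the other $n-\beta$ users do not even improve the leading constant, although they may form many further blocks of size $\beta$.

The same phenomenon occurs with short data points. In *parity learning* on $p$ bits, each user holds one pair $(a,(-1)^{\langle a,\theta\rangle})$ with $a$ uniform in $\{0,1\}^p$. The goal is to output the unknown $\theta\in\{0,1\}^p$ with probability at least $2/3$.

**Corollary 6.** *Let $\varepsilon\le1$ and $\delta\le1/(8N)$. Parity learning under SecLDP is possible if $\beta\ge2q+1$ and $p\le\varepsilon\beta/100$. It is impossible if $p>\beta+4q^2+2\log_2(11N)$.*

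## 6 Conclusion

For high-dimensional learning with pairwise secrets, a network is as accurate as a curator who holds the data of its largest block. Connectivity conditions like that of Allouah et al. (2024) are thus unavoidable for general learning, although they can be bypassed for sums.

Our lower bounds have three limitations. They are information-theoretic, and do not apply to protocols whose privacy rests on computational assumptions. They need the number of hypotheses and $1/\delta$ to exceed polynomials in $N$, whose exponents we have not optimized. Finally, $\ln N$ grows like $q^2\ln q$, so they are informative only for $q$ up to about $\sqrt{n/\ln n}$. Whether this dependence can be made nearly linear in $q$ remains open.

## References

Allouah, Y., Koloskova, A., El Firdoussi, A., Jaggi, M., and Guerraoui, R. The privacy power of correlated noise in decentralized learning. *ICML*, 2024.

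Allouah, Y., Guerraoui, R., and Stephan, J. Towards trustworthy federated learning with untrusted participants. arXiv:2505.01874, 2025.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Beimel, A. On private computation in incomplete networks. *Distributed Computing*, 2007.

Beimel, A., Nissim, K., and Omri, E. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

Bläser, M., Jakoby, A., Liśkiewicz, M., and Manthey, B. Private computation: k-connected versus 1-connected networks. *J. Cryptology*, 2006.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

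Carmesin, J., Diestel, R., Hamann, M., and Hundertmark, F. k-Blocks: a connectivity invariant for graphs. *SIAM J. Discrete Math.*, 2014. arXiv:1305.4557.

Cheu, A. and Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

Dolev, D., Dwork, C., Waarts, O., and Yung, M. Perfectly secure message transmission. *JACM*, 1993.

Dwork, C., Naor, M., Pitassi, T., Rothblum, G., and Yekhanin, S. Pan-private streaming algorithms. *ICS*, 2010.

Feldman, V. and Ghazi, B. On the power of learning from k-wise queries. *ITCS*, 2017.

Ghazi, B., Kumar, R., Manurangsi, P., and Wang, S. Differential privacy on trust graphs. *ITCS*, 2025.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM J. Comput.*, 2011.

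Li, X., Su, B., Wang, C., Long, Q., and Su, W. J. Mitigating privacy-utility trade-off in decentralized federated learning via f-differential privacy. arXiv:2510.19934, 2025.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. *FOCS*, 2010.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Nguyen, H. N. and Onak, K. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

Nutov, Z. Data structures for node connectivity queries. *ESA*, 2022.

Pathegama, M., Avasarala, S., Cadambe, V. R., and Ziani, J. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.

Sabater, C., Bellet, A., and Ramon, J. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022.

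Thomas, R. A Menger-like property of tree-width: The finite case. *JCTB*, 1990.

# Appendix

Appendix A proves Theorem 1 and derives Theorem 3 from Theorem 2. Appendix B proves Theorem 2. Appendix C proves Theorems 4 and 5 and Corollary 6.

## A Privacy Analysis

We use the following theorem of Ben-Or et al. (1988). Consider at least $2q+1$ parties with pairwise private channels. Every function on a finite domain has a protocol, with a fixed pattern of messages, that computes it exactly. Moreover, the law of everything seen by any $q$ or fewer parties depends only on their inputs and the output.

**Proof of Theorem 1.** The output has the right law because $\sum_u r_u$ is uniform. Fix a coalition $I$ and a value of $s_I$, and let $J:=I\cap K$. Ciphertexts on edges not touching $I$ are uniform and independent of all plaintexts. The other ciphertexts are determined by $s_I$ and their plaintexts.

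Consider one BGW message. If it has an endpoint in $J$, its shares can be sampled from the message, which $J$ sees. Otherwise, $I$ does not touch its direct edge, or meets at most $q$ of its $q+1$ paths. The shares on the paths met by $I$ are then uniform and independent of the message.

Hence, given $s_I$, the transcript is a randomized function of $x_J$, $r_J$ and the output. Since $K\setminus J\neq\varnothing$, the output given $r_J$ is distributed as $\mathcal M(x_K)$. Changing $x_v$ for $v\notin I$ leaves $x_J$ unchanged, so the claim follows by post-processing. ∎

The next lemma is a truncated version of the usual link between local privacy and statistical queries (Kasiviswanathan et al., 2011).

**Lemma 7.** *Let $Q$ be a channel such that $Q_y(E)\le e^\varepsilon Q_{y'}(E)+\delta$ for all inputs $y,y'$ and events $E$. Write $Q_D$ for its output law on an input drawn from $D$. For every $D_0$, there is a random $[0,1]$-valued function $\varphi$ such that, for every $D$,*
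$$\mathrm{TV}(Q_D,Q_{D_0})\le e^\varepsilon\,\mathbb E_\varphi|D\varphi-D_0\varphi|+\delta.$$

*Proof.* Let $P:=Q_{D_0}$ and $\tilde Q_y(o):=\min\{Q_y(o),e^\varepsilon P(o)\}$. Since $Q_y(E)\le e^\varepsilon P(E)+\delta$ for all $E$, each $\tilde Q_y$ has mass at least $1-\delta$. Draw $o\sim P$ and put $\varphi(y):=\tilde Q_y(o)/(e^\varepsilon P(o))$. Using $\tilde Q_D\le Q_D$ and $\tilde Q_{D_0}\le P$,
$$\sum_o\big(P(o)-Q_D(o)\big)_+\le\sum_o\big(P(o)-\tilde Q_{D_0}(o)\big)+\sum_o\big|\tilde Q_{D_0}(o)-\tilde Q_D(o)\big|.$$
The first sum on the right is at most $\delta$. The second equals $e^\varepsilon\mathbb E_\varphi|D\varphi-D_0\varphi|$. ∎

**Proof of Theorem 3.** Apply Theorem 2 with $D^0_v=D_0$ and $D_v^1=D$. Given $z$, the rule picks $i$ uniformly from $\{1,\dots,N\}$. It gives the first $|X_i|$ entries of $z$ to the users of $X_i$, and lets the users outside $X_i+v_i$ draw from $D_0$. Let $Q^{i,z}$ be the resulting channel from the input of $v_i$ to the view of $I_i$. This channel does not depend on $D$, and it satisfies the hypothesis of Lemma 7 because $v_i\notin I_i$. The rule outputs the function $\varphi$ given by that lemma. By convexity,
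$$\Delta_{I_i}(X_i,X_i+v_i)\le\mathbb E_{z\sim D^k}\mathrm{TV}\big(Q^{i,z}_D,Q^{i,z}_{D_0}\big).$$
Applying Lemma 7 and summing over $i$ proves the theorem. ∎

## B The Cut-and-paste Inequality

### B.1 Notation

For $H\subseteq V$, let $\Gamma(H)$ be the set of users outside $H$ with a neighbor in $H$, and let $\overline H:=H\cup\Gamma(H)$. Let $\mu^Y$ be the joint law of the transcript and all secrets in hybrid $Y$. The distance $\Delta_I$ satisfies the triangle inequality and is non-decreasing in $I$.

A quantity has *cost at most $c$* if it is bounded by a sum of at most $c$ terms $\Delta_I(X,X+v)$, for elementary triples that depend neither on the protocol nor on the input distributions. Subsets of almost inseparable sets are almost inseparable. Switching users one at a time therefore gives the following rule.

**Chain rule.** If $I$ is a coalition, $S\subseteq S'$, the set $S'$ is almost inseparable, and $S'\setminus S$ avoids $I$, then $\Delta_I(S,S')$ has cost at most $|S'\setminus S|$.

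### B.2 Proof Overview

The proof has a probabilistic part and a combinatorial part. We state the lemmas here and prove them in Section B.4.

The first lemma changes the hybrid in which a switch is evaluated.

**Lemma 8** (Transfer). *Let $S\subseteq H$, $Y\cap H=Y'\cap H$ and $J=\Gamma(H)$. Then*
$$\Delta_J(Y,Y\cup S)\le\Delta_J(Y',Y'\cup S)+\Delta_J(Y',Y).$$

The second lemma composes switches made inside regions that may overlap.

**Lemma 9** (Resampling). *Let $S_i\subseteq H_i\subseteq V\setminus I$ for $i=1,\dots,r$, with $X,S_1,\dots,S_r$ pairwise disjoint. Call $j<i$ an ancestor of $i$ if there is a chain $j=j_0<\dots<j_l=i$ with $H_{j_{a-1}}\cap H_{j_a}\ne\varnothing$ for all $a$. Let $P_i$ be the union of $S_j$ over the ancestors $j$ of $i$. Then*
$$\Delta_I\Big(X,\;X\cup\bigcup_iS_i\Big)\le\sum_{i=1}^r\Delta_{\Gamma(H_i)}(X\cup P_i,\;X\cup P_i\cup S_i).$$

Both lemmas have coefficient one on each term. This lets errors add, rather than multiply, along a long sequence of cuts.

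The cuts come from a tree-decomposition. Recall that this is a tree with *bags* $B_t\subseteq V$ covering all vertices and edges, in which the bags containing any given vertex form a subtree.

**Lemma 10** (Carmesin et al., 2014, Theorem 2.3). *Every graph has a tree-decomposition in which no bag contains another, adjacent bags share at most $q$ vertices, and any two subsets of size $q+1$ of the same bag are joined by $q+1$ disjoint paths in the graph.*

Fix such a decomposition. A bag can still be much larger than $\beta$, so we need to look inside it. For a bag $B$, a *shelter* of $v\in B$ is a set $H\ni v$ with
$$|\Gamma(H)|\le q\quad\text{and}\quad|\overline H\cap B|\le q.$$
For each $v\in B$ that has a shelter, fix an inclusion-minimal one, $H_v$. Let $\chi:=2q-1$.

**Lemma 11** (Shelters). *For every bag $B$:*

1. *The users of $B$ without a shelter form an inseparable set.*
2. *The other users of $B$ can be colored with $\chi$ colors so that users of the same color have disjoint sets $H_v$.*
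3. *Each $H_v$ intersects at most $2q$ sets $H_u$ of any one color.*

These properties let us switch a whole bag.

**Lemma 12** (One bag). *If $B$ is a bag and $A\subseteq B$ is a coalition, then $\Delta_A(A,B)$ has cost at most $(2q+1)^{\chi^2}|B|$.*

### B.3 Main Proof

**Proof of Theorem 2.** Root the tree. For a node $t$, let $A_t$ be the intersection of $B_t$ with its parent's bag, with $A_t=\varnothing$ at the root. Let $V_t$ be the union of the bags in the subtree of $t$. Put
$$U_t:=V_t\setminus A_t,\qquad e_t:=\Delta_{A_t}(A_t,V_t).$$
At the root, $e_t=\Delta_\varnothing(\varnothing,V)$.

Let $c$ range over the children of $t$. By the definition of a tree-decomposition, $V_t$ is the disjoint union of $B_t$ and the sets $U_c$, and $\Gamma(U_c)\subseteq A_c$. Apply Lemma 9 with $S_c=H_c=U_c$. There are no ancestors, so
$$e_t\le\Delta_{A_t}(A_t,B_t)+\sum_c\Delta_{\Gamma(U_c)}(B_t,B_t\cup U_c).$$
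Neither $B_t$ nor $A_c$ meets $U_c$. Lemma 8 with $Y=B_t$ and $Y'=A_c$ therefore yields
$$e_t\le\Delta_{A_t}(A_t,B_t)+\sum_c\big(e_c+\Delta_{A_c}(A_c,B_t)\big).$$

The sets $B_t\setminus A_t$ are nonempty and disjoint, so the tree has at most $n$ nodes. Unrolling the recursion bounds $\Delta_\varnothing(\varnothing,V)$ by at most $2n$ terms of the form in Lemma 12. Their total cost is at most $N$. If needed, we pad the list with triples $(\varnothing,\varnothing,v)$. ∎

### B.4 Proof of Lemmas

We begin with a factorization. Given the inputs and the secrets, the probability of a transcript is a product over users. The factor of user $v$ is the probability that its coins produce its messages in that transcript. It depends only on the transcript, on $x_v$ and on the secrets of $v$. The product form survives averaging over independent inputs.

Fix $H\subseteq V$. Let $z$ denote the secrets on edges with both ends in $H$, and let $o$ denote the transcript and all other secrets. Let $\partial$ be the part of $o$ consisting of the transcript and the secrets on edges with exactly one end in $H$. Grouping the factors gives non-negative functions $E$ and $F$ with
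$$\mu^Y(o,z)=E^{Y\setminus H}(o)\,F^{Y\cap H}(\partial,z).\tag{1}$$
Let $Z^{Y\cap H}(\partial):=\sum_zF^{Y\cap H}(\partial,z)$. For $S\subseteq H$, define
$$g(\partial):=\Big(1-\frac{Z^{(Y\cup S)\cap H}(\partial)}{Z^{Y\cap H}(\partial)}\Big)_+,$$
with $g=0$ when the denominator vanishes.

The view of $\Gamma(H)$ is a function of $o$, and it determines $\partial$. By (1), its probabilities in hybrids $Y$ and $Y\cup S$ differ only in the factor $Z$. Hence
$$\Delta_{\Gamma(H)}(Y,Y\cup S)=\mathbb E_{\mu^Y}\,g(\partial).\tag{2}$$

**Proof of Lemma 8.** The function $g$ is the same for $Y$ and $Y'$. It takes values in $[0,1]$ and depends only on the view of $J$. Its expectations under $\mu^Y$ and $\mu^{Y'}$ thus differ by at most $\Delta_J(Y',Y)$. Now apply (2). ∎

**Proof of Lemma 9.** Let $g_i$ be the function $g$ for $H=H_i$, $Y=X\cup P_i$ and $S=S_i$. Write $Z_i$ for its denominator, and $Z_i'=\sum_zF_i'$ for its numerator.

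Draw a transcript and secrets from $\mu^X$, and perform steps $1,\dots,r$ with independent randomness. Step $i$ *fails* with probability $g_i(\partial)$, in which case it changes nothing. Otherwise it redraws the secrets inside $H_i$ from $F_i'(\partial,\cdot)/Z_i'(\partial)$, or changes nothing if $Z'_i(\partial)=0$.

Let $Y$ satisfy $Y\cap H_i=(X\cup P_i)\cap H_i$. Suppose that the measure entering step $i$ is pointwise at most $\mu^Y$. By (1), the measure leaving it without failure is zero where $Z_i'=0$, and elsewhere is at most
$$E^{Y\setminus H_i}\cdot\min\{Z_i,Z_i'\}\cdot\frac{F_i'}{Z_i'}\le\mu^{Y\cup S_i}.\tag{3}$$

Every $j<i$ with $S_j\cap H_i\ne\varnothing$ is an ancestor of $i$. So (3) applies to $Y=X\cup S_1\cup\dots\cup S_{i-1}$. By induction, the final measure on the event of no failure is at most $\mu^{X\cup\bigcup_iS_i}$. No step alters the view of $I$, because each $H_i$ avoids $I$. The left side of the lemma is therefore at most the probability that some step fails. This probability is at most
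$$\sum_i\mathbb P[\text{step $i$ fails and none of its ancestors fails}].$$

A step reads only the transcript and secrets on edges touching its region. It writes only secrets on edges inside its region. Thus step $j$ can write something read by a later step $l$ only if $H_j\cap H_l\neq\varnothing$. It follows that step $i$ and its ancestors have the same outcomes if all other steps are skipped.

In this shorter run, (3) still applies at every step, since an ancestor of an ancestor of $i$ is an ancestor of $i$. The measure reaching step $i$ without failure is then at most $\mu^{X\cup P_i}$. The $i$-th probability above is at most $\mathbb E_{\mu^{X\cup P_i}}g_i$, and (2) completes the proof. ∎

**Proof of Lemma 11.** *Part 1.* Suppose that a coalition $I$ separates $u,v\in B\setminus I$. Let $H$ be the component of $u$ in $\mathcal G-I$, and let $H':=V\setminus(H\cup I)$. Every path from $H\cup I$ to $H'\cup I$ meets $I$. By Lemma 10, one of these two sets contains at most $q$ vertices of $B$. Since $\Gamma(H),\Gamma(H')\subseteq I$, either $H$ is a shelter of $u$ or $H'$ is a shelter of $v$.

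*Part 2.* We claim that if $H_u\cap H_v\ne\varnothing$, then $u\in\overline{H_v}$ or $v\in\overline{H_u}$. Suppose not, and put
$$H_u':=H_u\setminus\overline{H_v},\qquad H'_v:=H_v\setminus\overline{H_u}.$$
These are proper subsets of $H_u$ and $H_v$ that contain $u$ and $v$, respectively. A vertex of $\Gamma(H'_u)$ has a neighbor outside $\overline{H_v}$, so it is not in $H_v$. Therefore
$$\Gamma(H_u')\subseteq\big(\Gamma(H_u)\setminus H_v\big)\cup\big(\Gamma(H_v)\cap H_u\big),$$
and symmetrically for $H_v'$. Adding the two bounds gives
$$|\Gamma(H'_u)|+|\Gamma(H_v')|\le|\Gamma(H_u)|+|\Gamma(H_v)|\le2q.$$
Also $\overline{H'_u}\subseteq\overline{H_u}$ and $\overline{H'_v}\subseteq\overline{H_v}$. So one of $H_u',H_v'$ is a smaller shelter, which is a contradiction.

Join two users when their chosen shelters intersect. By the claim, each edge can be oriented from a user $v$ to a user of $(\overline{H_v}\cap B)\setminus\{v\}$, so out-degrees are at most $q-1$. Every subgraph then has a vertex of degree at most $2q-2$, and greedy coloring uses at most $2q-1$ colors.

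*Part 3.* Each $H_u$ is connected, since the component of $u$ within it is also a shelter. Suppose that $H_u$ meets $H_v$. If $u\in H_v$, then $H_u$ meets $H_v\cap B$. Otherwise, by connectedness, it meets $\Gamma(H_v)$. These two sets have at most $2q$ vertices in total, and shelters of one color are disjoint. ∎

**Proof of Lemma 12.** Say that a sheltered user $v$ is *near* a coalition $I$ if $H_v\cap I\neq\varnothing$. At most $q$ users of each color are near $I$.

Let $X_0$ consist of the users of $B$ that have no shelter or are near $A$. Then $A\subseteq X_0$. By Lemma 11, $X_0$ is an inseparable set together with at most $q\chi$ further users. Since $2q\chi\le4q^2$,
$$X_0\cup Y\text{ is almost inseparable whenever }|Y|\le q\chi.\tag{4}$$
For subsets of $B':=B\setminus X_0$, write $\Delta'_I(Y,Y'):=\Delta_I(X_0\cup Y,X_0\cup Y')$.

*Step 1: one switch.* Let $Y\subseteq B'$, $v\in B'\setminus Y$ and $J:=\Gamma(H_v)$. The set $Y':=Y\cap\overline{H_v}$ has at most $q-1$ elements. Lemma 8 and the triangle inequality give
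$$\Delta'_J(Y,Y+v)\le\underbrace{\Delta'_J(Y',Y'+v)+\Delta'_J(Y\cap J,Y')}_{\text{cost at most }q}+\Delta'_J(Y\cap J,Y).\tag{5}$$
The stated cost follows from (4) and the chain rule.

*Step 2: a bounded number of switches.* Let $M:=(2q+1)^{\chi-1}-1$, and define
$$f_0:=M,\qquad f_c:=f_{c-1}+M(f_{c-1}+q).$$
Number the colors $1,\dots,\chi$. We prove the following statement by induction on $c=0,\dots,\chi$.

> If $Y\subseteq B'$ has at most $M$ users, including at most $q$ of each color greater than $c$, then $\Delta'_I(Y\cap I,Y)$ has cost at most $f_c$ for every coalition $I$.

For $c=0$, we have $|Y|\le q\chi$, so (4) and the chain rule apply.

For $c\ge1$, let $T$ be the set of users of $Y$ that have color $c$ and are not near $I$. Then $Y^-:=Y\setminus T$ satisfies the hypothesis for $c-1$, and $Y^-\cap I=Y\cap I$. The shelters of the users of $T$ are disjoint and avoid $I$. By Lemma 9,
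$$\Delta'_I(Y\cap I,Y)\le\Delta'_I(Y^-\cap I,Y^-)+\sum_{v\in T}\Delta'_{\Gamma(H_v)}(Y^-,Y^-+v).$$
The first term has cost at most $f_{c-1}$. Each other term has cost at most $q+f_{c-1}$, by (5) and the induction hypothesis for the coalition $\Gamma(H_v)$. This completes the induction. Solving the recursion gives
$$f_\chi+q=(M+1)^\chi(M+q)\le(2q+1)^{\chi(\chi-1)+\chi}=(2q+1)^{\chi^2}.$$

*Step 3: the whole bag.* Order $B'$ by color, and apply Lemma 9 with the sets $\{v\}\subseteq H_v$. All of these avoid $A$, so
$$\Delta_A(A,B)\le\Delta_A(A,X_0)+\sum_{v\in B'}\Delta'_{\Gamma(H_v)}(P_v,P_v+v).$$
Colors strictly increase along any chain of ancestors. To build a chain backwards from $v$, at each lower color we either skip that color or choose one of at most $2q$ users, by Lemma 11. Hence $1+|P_v|\le(2q+1)^{\chi-1}$, that is, $|P_v|\le M$.

By (5) and Step 2 with $c=\chi$, each term of the sum has cost at most $q+f_\chi$. The first term has cost at most $|X_0|$ by the chain rule. The total is at most $(2q+1)^{\chi^2}|B|$. ∎

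## C Privacy-utility Trade-off

### C.1 Upper Bounds

Suppose that $\beta\ge2q+1$, and let $K$ be a largest block. Let $c_j$ be the number of ones in coordinate $j$ among its $m\beta$ points. Choose a rational $\lambda$ with $\varepsilon/(4m)\le\ln\lambda\le\varepsilon/(2m)$.

The exponential mechanism outputs the vertex $\hat\jmath$ of the simplex with probability proportional to $\lambda^{c_{\hat\jmath}}$. It is $\varepsilon$-DP, because one user changes each $c_j$ by at most $m$. Its probabilities are rational and it has finitely many inputs, so BLOCK can run it exactly. The entropy of $\hat\jmath$ equals $\ln\sum_j\lambda^{c_j}-\mathbb E[c_{\hat\jmath}]\ln\lambda$ and is at most $\ln d$. Hence
$$\max_jc_j-\mathbb E[c_{\hat\jmath}]\le\frac{4m\ln d}{\varepsilon}.\tag{6}$$

The remaining users add between $0$ and $m(n-\beta)$ to each count. Dividing by $nm$ gives $R_{\rm emp}\le1-\beta/n+4\ln d/(\varepsilon n)$. If instead $\beta\le2q$, a constant output has excess loss at most $1\le1-\beta/n+2q/n$. This proves the upper bound of Theorem 4.

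For i.i.d. points with mean vector $\rho$, Hoeffding's lemma gives
$$\mathbb E\max_j\Big(\frac{c_j}{m\beta}-\rho_j\Big)\le\sqrt{\frac{\ln d}{2m\beta}}.$$
Also $\max_j\rho_j\le\mathbb E\max_jc_j/(m\beta)$. Together with (6), these show that whenever $\beta\ge 2q+1$,
$$R_{\rm pop}\le\sqrt{\frac{\ln d}{2m\beta}}+\frac{4\ln d}{\varepsilon\beta}.\tag{7}$$

### C.2 Proof of Theorem 4

We hide one coordinate that is good for all users among decoys that imitate the hybrids of Theorem 2. This follows the coordinate-embedding idea of set-disjointness lower bounds (Bar-Yossef et al., 2004). We may assume that $k<n$ and $\gamma<1$, so that $d\ge N+1$.

**The instance.** Each user holds $m$ copies of one vector. Draw a coordinate $\theta$ uniformly, and give every other coordinate $j$ an independent uniform *type* $\tau_j\in\{0,\dots,N\}$.

- In a coordinate of type $0$, all users hold $0$.
- In a coordinate of type $i\ge1$, the users of $X_i$ hold $1$, user $v_i$ holds an independent fair bit, and all others hold $0$.
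- In coordinate $\theta$, switched users hold $1$ and all others hold $0$.

Given $\theta$ and the types, the inputs are independent across users, so Theorem 2 applies. In hybrid $V$, coordinate $\theta$ has mean $1$ and every other coordinate has mean at most $k/n$. The excess loss is then at least $(1-k/n)(1-w_\theta)$. It remains to show that $\mathbb E[w_\theta]\le\gamma$ in hybrid $V$.

**One term of Theorem 2.** Fix $i\ge1$, and complete the type vector by setting $\tau_\theta:=i$. Given the completed vector $\tau$, the coordinate $\theta$ is uniform in $C:=\{j:\tau_j=i\}$. Since $|C|-1$ is binomial with parameters $d-1$ and $1/(N+1)$, we have
$$\mathbb E\big[1/|C|\big]\le(N+1)/d.$$

Let $y\in\{0,1\}^C$ be the bits of $v_i$ on $C$. In hybrids $X_i$ and $X_i+v_i$, the rest of the data is independent of $y$, with a law determined by $\tau$. Thus $\tau$ determines a channel from $y$ to the view of $I_i$, and this channel satisfies the hypothesis of Lemma 7.

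In the two hybrids, $y$ is uniform subject to $y_\theta=0$ and $y_\theta=1$, respectively. Compare each of these laws with the uniform distribution $D_0$. Fixing $y_\theta$ changes the mean of $\varphi$ by the Fourier coefficient $\pm\hat\varphi(\{\theta\})$, and
$$\sum_{j\in C}\hat\varphi(\{j\})^2\le\operatorname{Var}\varphi\le\tfrac14.$$
The average absolute change over $\theta\in C$ is therefore at most $1/(2\sqrt{|C|})$. Two applications of Lemma 7, followed by Jensen's inequality, give
$$\mathbb E\,\Delta_{I_i}(X_i,X_i+v_i)\le e^\varepsilon\sqrt{\frac{N+1}{d}}+2\delta.$$

**Conclusion.** In hybrid $\varnothing$, complete the type vector by $\tau_\theta:=0$. Given $\tau$, the data is independent of $\theta$, which is uniform among the coordinates of type $0$. Hence $\mathbb E[w_\theta]\le(N+1)/d$ in this hybrid. By Theorem 2, in hybrid $V$,
$$\mathbb E[w_\theta]\le\frac{N+1}d+Ne^\varepsilon\sqrt{\frac{N+1}{d}}+2N\delta\le\gamma.$$
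This proves the lower bound.

Under the additional hypotheses of the theorem, $\gamma\le2/n$ and $\ln d\ge3\ln N\ge3q^2$. Then $4q^2+2\le2\ln d$ and $2q\le\ln d$, which gives the second statement. ∎

### C.3 Proofs of Theorem 5 and Corollary 6

Both lower bounds follow from one consequence of Theorem 3.

**Lemma 13.** *Let $D_1,\dots,D_d$ have densities $1+h_j$ with respect to $D_0$. Suppose that the $h_j$ are orthogonal in $L^2(D_0)$ with $\|h_j\|^2\le4$. Let $L_j$ be the density of $D_j^k$ with respect to $D_0^k$. For every $(\varepsilon,\delta)$-SecLDP protocol with output $w$ in the simplex, and every $t>0$,*
$$\frac1d\sum_j\mathbb E_{D_j}[w_j]\le\frac1d+N\delta+Ne^\varepsilon\Big(\max_j\mathbb P_{D_j^k}[L_j>t]+\sqrt{t/d}\Big).$$

*Proof.* Under $D_0$, the average of the $w_j$ is $1/d$. By Theorem 3, it suffices to bound the average over $j$ of $\mathbb E_{z\sim D_j^k}\mathbb E_\varphi|D_j\varphi-D_0\varphi|$.

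The event $L_j(z)>t$ contributes at most its probability. By Cauchy–Schwarz and a change of measure, its complement contributes at most
$$\Big(\frac td\,\mathbb E_{z\sim D_0^k}\mathbb E_\varphi\sum_j\langle h_j,\varphi\rangle^2\Big)^{1/2}.$$
The $h_j$ have mean zero, so Bessel's inequality bounds the inner sum by $4\operatorname{Var}\varphi\le1$. ∎

**Proof of Theorem 5.** The hypotheses give $6q^2\le\ln d\le\beta$. Thus $k\le2\beta$ and $\beta\ge2q+1$, and (7) is the upper bound.

For the lower bounds, let $D_0$ draw $m$ uniform points. Let $D_j$ differ from it only in that coordinate $j$ of each point has mean $(1+\alpha)/2$. The excess loss under $D_j$ is $\frac\alpha2(1-w_j)$. Under $D_0$, the $h_j$ are independent with mean zero, and $\|h_j\|^2=(1+\alpha^2)^m-1$. Lemma 13 therefore applies whenever $\alpha^2m\le1$.

*Constant factor.* Take $\alpha^2=\ln d/(3km)$ and $t=d^{2/3}$. By Markov's inequality,
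$$\mathbb P_{D_j^k}[L_j>t]\le(1+\alpha^2)^{km}/t\le d^{-1/3}.$$
The bound of Lemma 13 is at most $1/d+1/8+2eNd^{-1/6}\le1/2$. Hence
$$R_{\rm pop}\ge\frac\alpha4\ge\frac1{10}\sqrt{\frac{\ln d}{m\beta}}.$$

*Sharp constant.* Fix $\eta\in(0,1/4)$, and take
$$\alpha^2=\frac{2(1-3\eta)\ln d}{km},\qquad t=d^{1-\eta}.$$
Along the sequence, $\alpha^2m\to0$. Under $D_j^k$, the variable $\ln L_j$ is a sum of $km$ independent terms $\ln(1\pm\alpha)$. Each has mean at most $\frac{\alpha^2}2(1+\alpha^2)$, and range at most $3\alpha$ once $\alpha\le1/2$. The mean of $\ln L_j$ is thus eventually at most $(1-2\eta)\ln d$. Hoeffding's inequality gives
$$\mathbb P_{D_j^k}[L_j>t]\le\exp\Big(-\frac{2\eta^2\ln^2d}{9km\alpha^2}\Big)\le d^{-\eta^2/9}.$$

Since $N=d^{o(1)}$ and $N\delta\to0$, the bound of Lemma 13 tends to zero. Moreover, $q^2\le\ln N=o(\beta)$, so $k=(1+o(1))\beta$. Therefore
$$R_{\rm pop}\ge(1-o(1))\sqrt{1-3\eta}\,\sqrt{\frac{\ln d}{2m\beta}}.$$
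Letting $\eta\to0$ gives the lower bound. The second term of (7) is of lower order because $m\ln d=o(\varepsilon^2\beta)$. ∎

**Proof of Corollary 6.** Take $m=1$ and $d=2^p$. For the positive statement, map each example to the vector recording which parities agree with it. Every wrong parity has excess loss $1/2$. The mechanism of Section C.1 therefore errs with probability at most twice the bound in (7). This is below $1/3$ when $p\le\varepsilon\beta/100$.

For the negative statement, let $D_0$ be uniform on pairs $(a,b)\in\{0,1\}^p\times\{\pm1\}$. The functions $h_\theta(a,b)=b\,(-1)^{\langle a,\theta\rangle}$ are orthonormal, and $L_\theta\le2^k$. Lemma 13 with $t=2^k$ bounds the average success probability by
$$2^{-p}+\tfrac18+eN\,2^{(k-p)/2}.$$
If $p>k+2\log_2(11N)$, this is at most $\frac14+\frac18+\frac14<\frac23$. ∎
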